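\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\uc}{{\tt UC}}
\newcommand{\ex}{{\bf E}}

\title{Unit Clause on 2-Hidden Formulas: Two Counters are Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Achlioptas, Jia and Moore proposed generating satisfiable 3-SAT
formulas by hiding a complementary pair of truth assignments. They
showed that on these formulas, at any fixed density $r$, the Unit
Clause heuristic succeeds with constant probability if and only if
$r<8/3$. Their argument relies on Wormald's differential equation
theorem, a two-type branching process, and the known threshold for
ordinary random 3-SAT. We give a short, self-contained proof that uses
none of these. It follows only two quantities: the number of forced
literals waiting to be set, and the bias of the partial assignment. A
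single contraction inequality controls the bias, and the area under
the queue of forced literals then decides the outcome. The proof
includes the critical density $r=8/3$. It extends to independent
3-clauses on uniformly random variables with any fixed sign
distribution that is invariant under complementation.
\end{abstract}

\section{Introduction}

A random formula with a planted solution makes a good benchmark only
if its clauses do not lead a solver to that solution. To remove this
guidance, Achlioptas, Jia and Moore~\cite{ajm} plant an assignment
together with its complement. Their main analytic result on algorithms
is that the Unit Clause heuristic has the same threshold on these
``2-hidden'' formulas as the one Chao and Franco~\cite{cf} found for
ordinary, or ``0-hidden,'' random 3-SAT.

To state the result, let a clause consist of three literals on
distinct variables. Call it \emph{pure} if its literals all have the
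same sign, and \emph{mixed} otherwise. After renaming literals, the
hidden assignments are all-true and all-false. A \emph{2-hidden
formula} of density $r$ on $n$ variables then consists of
$m=\lfloor rn\rfloor$ independent uniform choices from the
$N=6\binom n3$ mixed clauses. (Forbidding repeated clauses changes
probabilities by only $O(1/n)$.)

The heuristic, \uc, satisfies a unit clause whenever there is one.
Otherwise it makes a \emph{free choice}, satisfying a uniformly random
literal on an unset variable. It succeeds if it never falsifies a
clause. The order in which unit clauses are handled is immaterial:
after a free choice, either every order reaches a contradiction or
every order reaches the same partial assignment.

\begin{theorem}[Achlioptas, Jia and Moore]\label{thm:main}
Fix $r>0$ and let $n\to\infty$. The probability that \uc\ succeeds on
a 2-hidden formula of density $r$ is bounded away from zero if
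$r<8/3$, and tends to zero if $r\ge 8/3$.
\end{theorem}

The argument in~\cite{ajm} tracks seven clause densities. It models
unit propagation by a two-type branching process, analyzed as
in~\cite{am}, and passes to differential equations by Wormald's
theorem~\cite{wormald}. Symmetry reduces these to the equations for
0-hidden formulas, where~\cite{cf} applies. Later analyses of \uc\ on
other sign distributions also use differential
equations~\cite{jms,lm}. On this route, separate arguments are needed
for the end of the run, where the equations are singular, and for
$r=8/3$, where the branching process becomes critical but never
supercritical.

In this paper we prove Theorem~\ref{thm:main} directly. We look at a
clause only when two of its literals are false, so there are no clause
densities to track. We set forced literals in the order in which they
were found, so the bias of the assignment is simply an earlier value
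of the bias of the literals found. This bounds the largest bias in the
first $xn$ steps by about $rx/2$ times itself, plus noise of order
$\sqrt n$. Thus the bias is negligible while $rx<2$, which is as long
as we need. Beyond elementary estimates, the only tool is Doob's
inequality $\ex[\max_{t\le n}\xi_t^2]\le4\ex[\xi_n^2]$ for a
martingale $\xi$.

Several ingredients are borrowed. The insight that symmetry keeps true
and false settings balanced is from~\cite{ajm}. Viewing the unit
clauses as a queue is standard~\cite{cf,fs,survey}. Deroulers and
Monasson~\cite{dm} relate the accumulated queue length to the success
probability in their non-rigorous study of 0-hidden formulas at
$r=8/3$. Poisson multiplicities and exposure one vertex at a time are
used for hypergraphs by Darling and Norris~\cite{dn} and
Goldschmidt~\cite{gold}; see also~\cite{cow}. Our two queue estimates
are the classical second-moment argument of Kingman~\cite{kingman} and
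a discrete form of Tanaka's formula. Our contribution is the
contraction inequality and its combination with these devices.

In Section~\ref{sec:picture} we describe a run of \uc\ in terms of two
counters, and in Section~\ref{sec:uc} we prove
Theorem~\ref{thm:main}. Section~\ref{sec:sym}, which is not needed for
that proof, treats the other symmetric sign distributions. We do not
revisit the first moment calculations or the experiments
of~\cite{ajm}, nor their numerical threshold for one hidden
assignment.

Throughout, $n$ is large, $a^+=\max(a,0)$, and ``w.h.p.'' means with
probability $1-o(1)$. Implied constants depend only on the density and
the sign distribution.

\section{A picture of a run}
\label{sec:picture}

In this section we rewrite \uc\ as a procedure that builds a list of
literals, and express its success probability in terms of that list.

\subsection{The list}

We build a list $\ell_1,\dots,\ell_n$ of literals on distinct
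variables, starting from the empty list. To \emph{query} a mixed
clause is to reveal how many times it occurs in the formula; pure
clauses are known to be absent. Step $t=1,\dots,n$ has two parts.
\begin{enumerate}
\item[(a)] If the list has only $t-1$ entries, append a uniformly
random literal on an unlisted variable. In either case, set $\ell_t$
true.
\item[(b)] For each unlisted variable $v$ in turn, query the clauses
$\bar\ell_s\vee\bar\ell_t\vee v$ with $s<t$, and append $v$ if any is
present. If none is, query the clauses
$\bar\ell_s\vee\bar\ell_t\vee\bar v$ with $s<t$, and append $\bar v$
if any is present.
\end{enumerate}
Until a clause is falsified, this is a run of \uc. Indeed, if $\ell_t$
is already listed when step $t$ begins, then it is a unit clause. If
it is not, then there is no unit clause, since its variable would have
been listed. We perform all $n$ steps regardless of contradictions, so
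\uc\ succeeds exactly when the final assignment satisfies the formula.

No clause is queried twice, because a clause queried in step $t$ has
$\bar\ell_t$ as its second literal in list order. Note also that every
clause found to be present is satisfied by the final assignment.

\subsection{Making the clauses independent}
\label{sec:poisson}

In the \emph{Poisson model}, the multiplicities of the mixed clauses
are independent Poisson variables with mean
\[
\rho=m/N=r/n^2+O(n^{-3})\enspace.
\]
We claim that it suffices to prove Theorem~\ref{thm:main} in this
model.

For this claim only, extend the run by querying all remaining mixed
clauses whose first literal in list order is false. In total we have
then queried exactly three of the six mixed clauses on each triple of
variables, including every mixed clause violated by the final
assignment. So the transcript of free choices and answers determines
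whether \uc\ succeeds.

Let $K$ be the number of clauses of the formula that lie in a fixed
half of the mixed clauses. It is ${\rm Bin}(m,1/2)$ in the original
model and ${\rm Po}(m/2)$ in the Poisson model. In both models, given
$K$, these clauses are independent and uniform on that half. Hence any
particular transcript whose answers sum to $k$ has probability
$\Pr[K=k]$ times a factor common to both models. For each $k$ these
factors sum to $1$, since in the Poisson model the $N/2$ answers are
independent and their sum is ${\rm Po}(m/2)$. Therefore
\[
\Pr[\mbox{success}]=\sum_k w_k\Pr[K=k]\enspace,
\]
with the same $w_k\in[0,1]$ in both models.

Fix $C>0$. By Stirling's formula, both laws of $K$ give mass
$\Theta_C(m^{-1/2})$ to each $k$ with $|k-m/2|\le C\sqrt m$. By
Chebyshev's inequality, both give total mass at most $1/C^2$ to the
other values. Thus each success probability is at most $O_C(1)$ times
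the other, plus $1/C^2$. So one tends to zero along a subsequence if
and only if the other does, which proves the claim. From now on we
work in the Poisson model, where unqueried clauses keep their original
independent distributions.

\subsection{The two counters}

Let $\sigma_t=\pm1$ be the sign of $\ell_t$. Our counters are the
\emph{bias} and the \emph{queue length},
\[
M_t=\sigma_1+\dots+\sigma_t\enspace,\qquad
Q_t=(\mbox{length of the list after step $t$})-t\enspace.
\]
Note that $Q_0=Q_n=0$. We use three abbreviations:
\[
R_t=(Q_{t-1}-1)^+\enspace,\qquad V_t=n-t-R_t\enspace,\qquad
d_t=\frac{t-\sigma_tM_t}{2}\enspace.
\]
When part (b) of step $t$ begins, $R_t$ literals are waiting behind
$\ell_t$, there are $V_t$ unlisted variables, and $d_t$ of the
literals preceding $\ell_t$ have sign $-\sigma_t$. We write $\ex_t$
for expectation conditional on everything revealed up to this moment.

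If $y$ has sign $\sigma_t$, then $\bar\ell_s\vee\bar\ell_t\vee y$ is
mixed for all $t-1$ values of $s$. If $y$ has sign $-\sigma_t$, it is
mixed for $d_t$ of them. So, up to errors of $O(n^{-2})$, each
unlisted variable is independently appended
\begin{equation}\label{eq:rates}
\mbox{with sign $\sigma_t$ with probability $\rho(t-1)$,}\qquad
\mbox{with sign $-\sigma_t$ with probability $\rho d_t$}\enspace.
\end{equation}
Let $Z_t$ be the number of literals appended in part (b), so that
$Q_t=R_t+Z_t$. Conditionally, $Z_t$ is binomial with $V_t$ trials.
Writing $x=t/n$, its mean is
\begin{equation}\label{eq:mean}
\lambda_t=\frac r2\left(1-x-\frac{R_t}{n}\right)
\left(3x-\frac{\sigma_tM_t}{n}\right)+O(1/n)\enspace.
\end{equation}
In particular, $\ex_t[Z_t^2]\le\lambda_t+\lambda_t^2=O(1)$.

Finally, let $B$ be the number of mixed clauses, present or not, that
are violated by the final assignment and are not queried in steps
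$1,\dots,n$. Then \uc\ succeeds exactly when all $B$ of them are
absent. The violated clauses are
$\bar\ell_s\vee\bar\ell_t\vee\bar\ell_u$ with $s<t<u$. Such a clause
is queried if $u>t+Q_t$, is not queried if $u\le t+R_t$, and is mixed
if $\sigma_s\ne\sigma_t$. We conclude that
\begin{equation}\label{eq:area}
\Pr[\mbox{success}]=\ex\bigl[e^{-\rho B}\bigr]\enspace,
\qquad\mbox{where}\qquad
\sum_t d_tR_t\;\le\;B\;\le\;n\sum_tQ_t\enspace.
\end{equation}

\section{The Unit Clause heuristic on 2-hidden formulas}
\label{sec:uc}

In this section we first show that the bias is small. We then show
that the area under the queue is of order at most $n$ when $r<8/3$,
and much larger when $r\ge8/3$.

\subsection{The bias stays small}
\label{sec:bias}

Put $D_t=(t-1)M_t/2$, with $D_0=0$. Since $M_{t-1}=M_t-\sigma_t$, we
have
\[
D_t-D_{t-1}=\frac{M_t+(t-2)\sigma_t}{2}=\sigma_t(t-1-d_t)\enspace.
\]
By~\eqref{eq:rates}, the sum of the signs appended in part (b) of step
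$t$ therefore has conditional mean $\rho V_t(D_t-D_{t-1})+O(1/n)$. The
sign of a free choice has mean zero. Hence the sum $S_t$ of all the
signs in the list after step $t$ satisfies
\begin{equation}\label{eq:signs}
S_t=\rho\sum_{s\le t}V_s(D_s-D_{s-1})+\xi_t+O(1)\enspace,
\end{equation}
where $\xi$ is a martingale whose increments have bounded second
moments. We collect the noise in
\[
\eta=1+\max_t|\xi_t|+\max_tZ_t\enspace.
\]
Doob's inequality and $\max_tZ_t^2\le\sum_tZ_t^2$ give
$\ex[\eta^2]=O(n)$.

Summation by parts turns the sum in~\eqref{eq:signs} into
\[
V_tD_t+\sum_{s<t}(V_s-V_{s+1})D_s\enspace.
\]
The coefficients here are nonnegative and add up to $V_1\le n$. So,
writing $M_t^*=\max_{s\le t}|M_s|$, we have
$|S_u|\le(\rho nt/2)M_t^*+O(\eta)$ for every $u\le t$. On the other
hand, $\ell_s$ is appended in some step $u\le s$, and then
$|M_s-S_u|\le Z_u\le\eta$. Together these give the contraction
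inequality
\[
M_t^*\;\le\;\frac{\rho nt}{2}\,M_t^*+O(\eta)\enspace.
\]
Since $\rho nt/2=rt/(2n)+o(1)$, it follows that for each fixed $c\le1$
with $rc<2$,
\begin{equation}\label{eq:balance}
\mbox{w.h.p.}\qquad |M_t|\le n^{0.8}\quad\mbox{for all }t\le cn
\enspace.
\end{equation}

\subsection{Densities below $8/3$}
\label{sec:below}

Let $r<8/3$, and fix $\lambda$ with $3r/8<\lambda<1$. We may take
$c=3/4$ in~\eqref{eq:balance}. For the later steps we use only the
trivial bound $|M_t|\le t$. By~\eqref{eq:mean}, w.h.p.\ every step
satisfies
\[
\lambda_t\le o(1)+
\begin{cases}
\frac32\,rx(1-x)&\mbox{if }x\le3/4,\\[2pt]
2\,rx(1-x)&\mbox{if }x>3/4.
\end{cases}
\]
Both expressions are at most $3r/8$ on their ranges. So if $T$ is the
largest $t\le n$ such that $\lambda_1,\dots,\lambda_t\le\lambda$, then
$T=n$ w.h.p.

Whether $t\le T$ is known before part (b) of step $t$, and in that
case
\begin{equation}\label{eq:square}
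\ex_t\bigl[Q_t^2-Q_{t-1}^2\bigr]\le2-2(1-\lambda)Q_{t-1}\enspace.
\end{equation}
Indeed, if $Q_{t-1}=0$ the left side is $\ex_t[Z_t^2]\le2$. Otherwise
it is $2(\lambda_t-1)Q_{t-1}+\ex_t[(Z_t-1)^2]$, and the last term is
at most $\lambda_t+(1-\lambda_t)^2\le1$.

Summing~\eqref{eq:square} over $t\le T$ and using $Q_T^2\ge0$ gives
$\ex[\sum_{t\le T}Q_{t-1}]\le n/(1-\lambda)$. By Markov's inequality,
with probability at least $1/2-o(1)$ we have $T=n$ and
$\sum_tQ_t\le2n/(1-\lambda)$. Then~\eqref{eq:area} yields
\[
\Pr[\mbox{success}]\ge\tfrac12\,e^{-2r/(1-\lambda)}-o(1)\enspace.
\]

\subsection{Densities $8/3$ and above}
\label{sec:above}

Let $r\ge8/3$ and put $x_0=4/(3r)\le1/2$. For $x=(1+y)x_0$ with
$y\ge0$,
\begin{equation}\label{eq:parabola}
\tfrac32\,rx(1-x)=2(1+y)\bigl(1-(1+y)x_0\bigr)\ge1-y^2\enspace.
\end{equation}
Let $I$ be the set of steps between $x_0n$ and $x_0n+n^{0.9}$. Let $J$
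be the longest initial segment of $I$ on which $|M_t|\le n^{0.8}$ and
$R_t\le n^{0.7}$. Whether $t\in J$ is known before part (b) of step
$t$. In that case \eqref{eq:mean} and~\eqref{eq:parabola} give
$\lambda_t\ge1-O(n^{-0.2})$. Since $Z_t$ is binomial with $\Theta(n)$
trials, it is then at least $2$ with conditional probability at least
$1-2/e-o(1)>1/4$.

We now show that the queue spends little time at any one level. For
$t\in J$ and any integer $j\ge0$,
\[
\ex_t\bigl[(Q_t-j)^+-(Q_{t-1}-j)^+\bigr]\;\ge\;
\tfrac14\,{\bf 1}[Q_{t-1}=j]-O(n^{-0.2})\enspace.
\]
To see this, note that the increment equals $Z_t-1$ if $Q_{t-1}>j$, is
at least ${\bf 1}[Z_t\ge2]$ if $Q_{t-1}=j$, and is nonnegative if
$Q_{t-1}<j$. Summed over $t\in J$, the increments telescope to at most
$n^{0.7}+\eta$. So the expected number of $t\in J$ with $Q_{t-1}=j$ is
$O(n^{0.7})$, uniformly in $j$. Summing over $j\le n^{0.15}+1$ gives
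$O(n^{0.85})=o(|I|)$. By Markov's inequality,
\begin{equation}\label{eq:few}
\mbox{w.h.p.\ at most $|I|/2$ steps $t\in J$ have $R_t\le n^{0.15}$}
\enspace.
\end{equation}

Apply~\eqref{eq:balance} with $c=5x_0/4$, for which $rc=5/3$. Then
w.h.p.\ $d_t=\Omega(n)$ for all $t$ between $x_0n$ and $cn$, and one
of the following holds.
\begin{itemize}
\item $J=I$, and $R_t>n^{0.15}$ on at least half of $I$.
\item $R_t>n^{0.7}$ for some $t\in I$. Since $R_t$ falls by at most
one per step, it stays above $n^{0.7}/2$ for the next
$\lfloor n^{0.7}/2\rfloor$ steps.
\end{itemize}
In both cases $\sum_td_tR_t=\Omega(n^{2.05})$. By~\eqref{eq:area},
w.h.p.\ $\rho B=\Omega(n^{0.05})$, and the success probability tends
to zero. This completes the proof of
Theorem~\ref{thm:main}.\hfill$\Box$

\section{Other symmetric distributions}
\label{sec:sym}

The analysis in~\cite{ajm} applies to every sign distribution that is
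invariant under complementation, and so does ours. Such a distribution
has one parameter $p$: a clause is a uniformly random pure clause with
probability $p$, and a uniformly random mixed clause otherwise. Thus
$p=0$ gives 2-hidden formulas and $p=1/4$ gives 0-hidden ones.

\begin{theorem}\label{thm:sym}
For each fixed $p\in[0,1]$, the conclusion of Theorem~\ref{thm:main}
holds for formulas of $\lfloor rn\rfloor$ independent clauses with
this distribution.
\end{theorem}

We now query pure clauses too. In the Poisson model, mixed clauses
have mean $\rho=(1-p)m/N$ and pure clauses have mean $\rho'=3pm/N$.
The argument of Section~\ref{sec:poisson} still applies, with the
conditional clause distribution in place of the uniform one, because
the extended run queries exactly half of the clauses of each kind. The
success probability is $\ex[e^{-W}]$, where $W$ is the total mean of
the unqueried violated clauses, and as before
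$\rho\sum_td_tR_t\le W=O(\sum_tQ_t/n)$.

The second probability in~\eqref{eq:rates} becomes
$\rho d_t+\rho'(t-1-d_t)$. Put $\gamma=1-4p$. Then~\eqref{eq:mean}
holds with $\gamma\sigma_tM_t$ in place of $\sigma_tM_t$,
and~\eqref{eq:signs} holds with $\gamma m/N$ in place of $\rho$. The
proofs of~\eqref{eq:square} and~\eqref{eq:few} are unaffected. If
$p\le1/2$, then $|\gamma|\le1$ and $\rho=\Theta(n^{-2})$, so the rest
of Section~\ref{sec:uc} applies as well.

Suppose then that $p>1/2$, so that $\gamma<0$. Write
$Q_t^*=\max_{s\le t}Q_s$. In~\eqref{eq:signs} we have
$|S_t-M_t|\le Q_t^*$, $|V_s-(n-s)|\le Q_t^*$ and $|D_s-D_{s-1}|\le n$.
Summation by parts therefore gives
\[
M_t+\frac{|\gamma|m}{N}(n-t)D_t
=-\frac{|\gamma|m}{N}\sum_{s<t}D_s+O(\eta+Q_t^*)\enspace.
\]
Since $D_t$ is a nonnegative multiple of $M_t$, this implies
$|M_t|\le(C/n)\sum_{s<t}|M_s|+C(\eta+Q_t^*)$ for a constant $C$. By
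induction, for all $t\le n$,
\begin{equation}\label{eq:negative}
|M_t|\le C(1+C/n)^{t-1}(\eta+Q_t^*)=O(\eta+Q_t^*)\enspace.
\end{equation}

Let $r<8/3$. Sum~\eqref{eq:square} up to $T$, or up to the first step
with $Q_t>n^{0.7}$ if that comes earlier. This gives
$\Pr[Q_T^*>n^{0.7}]\le2n^{-0.4}$, so by~\eqref{eq:negative} w.h.p.\
$|M_T|\le n^{0.8}$. That forces $T=n$, since otherwise
$\lambda_{T+1}\le3r/8+o(1)<\lambda$. We finish as in
Section~\ref{sec:below}.

Now let $r\ge8/3$. Call the interval $[t,t+h]$ a \emph{block} if
$R_t\ge h$. Since $t+R_t$ is nondecreasing, a violated clause whose
last two positions lie in one block is never queried. If
$R_t>n^{0.7}$ for some $t$, then one block contains $\Omega(n^{2.1})$
triples of equal sign, and $W=\Omega(n^{0.1})$.

Otherwise $Q_n^*\le n^{0.7}+1$. Outside an event of probability
$o(1)$, \eqref{eq:negative} and~\eqref{eq:few} then show that
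$M_n^*\le n^{0.8}$, that $J=I$, and that
$R_t\ge h=\lfloor n^{0.15}\rfloor$ on at least half of $I$. Greedily
choose $\Omega(|I|/h)$ disjoint blocks $[t,t+h]$ starting in $I$. Each
contains $\Omega(h^2)$ pairs of equal sign. Each such pair forms the
last two positions of $\Omega(n)$ violated pure clauses, because
$\Omega(n)$ earlier literals have the same sign. Hence
$W=\Omega(\rho'nh|I|)=\Omega(n^{0.05})$. Thus $W=\Omega(n^{0.05})$
w.h.p., and Theorem~\ref{thm:sym} follows.\hfill$\Box$

\section{Conclusions}

We have derived the threshold $8/3$ for \uc\ on 2-hidden formulas from
one contraction inequality and two one-step estimates for a queue. The
hidden assignments affect the arrival rate of forced literals only
through the bias, and the bias cannot sustain itself while $rx<2$. For
$r\ge8/3$, w.h.p.\ the algorithm fails within that range. For $r<8/3$,
so few variables remain beyond it that no bias could overload the
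queue.

Two questions seem natural:
\begin{enumerate}
\item At $r=8/3$, is the success probability on 2-hidden formulas
$\exp(-\Theta(n^{1/6}))$, as predicted in~\cite{dm} for 0-hidden ones?
\item Is there a similar contraction for heuristics whose free choices
use occurrence counts? It is conjectured in~\cite{ajm} that their
thresholds are also unchanged by hiding two assignments.
\end{enumerate}

\end{document}
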